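# Lower and Upper Bounds for Approximating Group Capacitated Location Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *group capacitated location routing*, depots are opened and vehicles are routed so that one client from each of several groups is served. Harks, König and Matuschke gave a $4.38L$-approximation algorithm, where $L$ is the size of the largest group. We study how far the coefficient of $L$ can be reduced. For every fixed $L\ge 3$, we prove that approximation within $(1+\ln 2)L-3\approx 1.69L-3$ is NP-hard. This holds even with free depots, unit demands and a sufficiently large constant vehicle capacity, with or without *cross-docking*. We also round their linear program within a factor of $2L+O(\sqrt L)$ and show that its integrality gap is at least $2L$. Finally, for free depots, unit demands and integer distances, we show that $1+\ln 2$ is the exact leading coefficient when cost is measured against solutions with tours of bounded length. For general instances, the best coefficient remains open between $1+\ln 2$ and $2$.

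## 1 Introduction

A carrier that hands freight over to another network can often choose among several transfer points. This choice interacts with the decisions of where to open depots and how to route vehicles. Harks et al. (2013) model all three decisions in the *group capacitated location routing problem* (G-CLR). The clients are partitioned into groups of size at most $L$, and one client per group must be supplied by capacitated vehicles operating from open depots, also called *facilities*. The special case without opening costs is *group multi-depot capacitated vehicle routing* (G-MDCVR).

Their algorithm selects a representative of each group from a linear program and then treats the representatives as an ordinary instance. Every term of the analysis is thereby multiplied by $L$. The resulting factors are $4.38L$ for G-CLR and $4L$ for G-MDCVR. They drop to $3.5L$ and $3L$ with cross-docking, i.e., when goods may change vehicles at clients.

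Selecting representatives is a vertex cover problem in a hypergraph, so a factor of about $L$ is unavoidable. One might hope that location and routing contribute only lower-order terms on top of this. We show that they do not.

### 1.1 Previous Results

**Location Routing.** Without groups, Zhao et al. (2025) improved the factor $4.38$ to $4.169$, and to $4.091$ for splittable demands. Friggstad and Mömke (2025) give an LP rounding algorithm for the multi-depot problem. Without vehicle capacities, multi-depot routing admits a factor of $1+1/\sqrt2$ (Zhao et al., 2026), and of $3/2$ in unweighted graphs (Dahlmeier et al., 2026).

**Group Problems.** For uncapacitated vehicles, Slavík (1997) obtains a factor of $3L/2$ with one depot, and Glicksman and Penn (2008) obtain $2L$ with many. For capacitated vehicles, we know of no improvement on the four factors above.

**Inapproximability.** Harks et al. (2013) prove an $\Omega(\log k)$ lower bound for $k$ groups. Under a stronger complexity assumption, the $\log^{2-\varepsilon}k$ bound for group Steiner tree (Halperin and Krauthgamer, 2003) also applies. Both need groups of unbounded size.

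For fixed $L$, the best bounds we know come from placing the vertices of a hypergraph at the leaves of a star; see Safra and Schwartz (2006) for geometric reductions of this kind. This gives $L-1-\varepsilon$ unless $P=NP$ (Dinur et al., 2005), and $L-\varepsilon$ from the hardness of unique games (Khot and Regev, 2008). It cannot give more than $L$, since vertex cover has an $L$-approximation.

### 1.2 Our contribution and structure of the paper

In Section 2 we prove that, for fixed $L\ge3$, it is NP-hard to approximate any of the four problems within a constant smaller than
$$\alpha_L:=\frac{1+\ln 2}{\ln\frac{L-1}{L-2}}>(1+\ln 2)L-3 .$$
This exceeds $L$ for all $L\geq4$. The reduction uses the capacity to make long cycles unprofitable. A vehicle must then either follow one of a few prescribed cycles or retrace its way to its depot.

In Section 3 we give a $(2L+O(\sqrt L))$-approximation for all four problems and show that the LP of Harks et al. (2013) has integrality gap $(2+o(1))L$. In Section 4 we match the coefficient $1+\ln 2$ against solutions with short tours, for free depots, unit demands and integer distances. Section 5 lists open questions.

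Several ingredients are borrowed. Turning a fractional solution into a hardness result by means of a long code is an idea used, for example, by Kumar et al. (2011). The trade-off between buying sets and paying for uncovered elements follows Guha and Khuller (1999). Other sources are named where they are used.

## 2 Lower Bound on the Approximability

We first fix the model. Distinct points may have distance zero, and $[n]=\{1,\dots,n\}$.

**Problem 2.1** (Group Capacitated Location Routing).

*Input:* a metric $c$ on $V=\mathscr C\,\dot\cup\,\mathscr F$, opening costs $\phi_w\ge0$ for $w\in\mathscr F$, demands $d_v>0$ for $v\in\mathscr C$, a capacity $u$, and a partition of $\mathscr C$ into groups $\mathscr C_1,\dots,\mathscr C_k$ of size at most $L$.

*Task:* Choose one client per group, a set of open facilities, and closed walks called tours, such that

1. each tour has a *base*, which is an open facility that it visits,
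2. each tour loads at most $u$ units at its base and delivers them to clients that it visits,
3. each chosen client receives its demand,

minimizing the opening costs plus the total length of the tours.

With *cross-docking*, a base may also be a client. That client must then additionally receive everything that is loaded there. We allow any number of such transfers.

We write OPT for the optimum without cross-docking and $\mathrm{OPT}_\times$ for the optimum with it. We write $\mathrm{OPT}_K$ for the optimum without cross-docking when every tour must have length at most $K$. Thus $\mathrm{OPT}_\times\le\mathrm{OPT}\le\mathrm{OPT}_K$. A solution has the *single-tour property* if no demand is split between tours.

### 2.1 A Network with Few Short Cycles

Our building block is a multigraph $G$ with edges of length one. Its vertices are a set $P$ of $N$ *sites* and a set $W$ of facilities. Its edges are partitioned into cycles $Z_w$, $w\in W$, where $w$ is the only facility on $Z_w$. For $A\subseteq W$, let $\ell(A)$ be the total length of the cycles $Z_w$ with $w\in A$, and let $P(A)$ be the set of sites on them.

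**Lemma 2.2.** *For every $\varepsilon\in(0,1)$ there are integers $D\geq2$ and $K$ such that, for every integer $g\ge1$, there is such a graph with the following properties.*

*(a) Every cycle with fewer than $g$ edges is one of the $Z_w$.*

*(b) Every $A\subseteq W$ satisfies $\ell(A)+2|P\setminus P(A)|\ge(1+\ln2-\varepsilon)N$.*

*(c) Every $Z_w$ has length at most $K$, every site lies on exactly $D$ of these cycles, and $\ell(W)\le(1+\varepsilon)DN$.*

*Proof.* We use a random construction with deletions in the manner of Erdős (1959). Let $\xi=\varepsilon/3$. The minimum of $\gamma+2e^{-\gamma}$ is $1+\ln2$, and $(1-\gamma/D)^D$ converges to $e^{-\gamma}$ uniformly on $[0,2]$. We can therefore fix $D\geq 2$ such that
$$Da+2(1-a)^D\ge1+\ln2-\xi\qquad\text{for all }a\in[0,1].$$
Fix integers $\kappa\ge D^2/\xi^2$ and $K\ge4D^2(1+\kappa D)/\xi$.

Take $s$ facilities and $N_0=\kappa s$ sites, where $s$ is large in terms of all other parameters. Each site picks $D$ facilities independently and uniformly, with repetition. For a set $A$ of facilities, let $f_v(A)$ be the number of picks of $v$ in $A$ if this number is positive, and let $f_v(A)=2$ otherwise.

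These variables are independent and lie in $[0,D]$. Their mean is $Da+2(1-a)^D$ with $a=|A|/s$. By Hoeffding's inequality and a union bound, with probability at least $1-2^se^{-2s}$,
$$\sum_vf_v(A)\ge(1+\ln2-2\xi)N_0\qquad\text{for all }A. \tag{1}$$

The picks form a bipartite multigraph. Delete every site that lies on a cycle of length at most $2g$ in it, counting a repeated pick as a cycle of length two. The expected number of cycles of length $2j$ is at most $(\kappa D^2)^j$, which does not depend on $s$. Also delete every site that picked a facility of degree at least $K$. A picked facility has expected degree at most $1+\kappa D$, so this affects a given site with probability at most $D(1+\kappa D)/K\le\xi/(4D)$.

By Markov's inequality, for large $s$ there is an outcome in which (1) holds and at most $\xi N_0/D$ sites are deleted. Fix this outcome and discard facilities that have no site left. Let $Z_w$ pass through $w$ and its remaining sites in any order.

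Property (c) follows from $\ell(W)\le DN+s$ and $s\le2N/\kappa$. The deletions reduce the sum in (1) by at most $\xi N_0$. The remaining sum is at most $\ell(A)+2|P\setminus P(A)|$, which proves (b).

For (a), consider any other cycle with fewer than $g$ edges. It consists of at least two maximal segments of cycles $Z_w$, and it switches between them at distinct sites. These sites and the corresponding facilities form a closed non-backtracking walk of length at most $2g$ in the bipartite graph. Such a walk contains a cycle, contrary to the deletions. □

It is essential that $K$ does not depend on $g$. We can thus choose the vehicle capacity first and the graph afterwards.

**Lemma 2.3.** *Let $g\ge2u$. Consider closed walks in $G$, each with a base vertex. On each walk, mark at most $u$ sites other than its base. If $U$ is the set of all marked sites, the total length of the walks is at least $(1+\ln2-\varepsilon)N-2|P\setminus U|$.*

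*Proof.* For a walk $T$ with marked set $U_T$, we find $A_T\subseteq W$ with
$$c(T)\ge\ell(A_T)+2|U_T\setminus P(A_T)|. \tag{2}$$
If $c(T)\ge g$, take $A_T=\emptyset$. Otherwise, the edges traversed an odd number of times decompose into cycles shorter than $g$. By (a), these are cycles $Z_w$, and we let $A_T$ consist of their facilities.

Root a spanning tree of the edges used by $T$ at the base. Each site in $U_T\setminus P(A_T)$ has its own parent edge. This edge lies on none of the cycles of $A_T$, so it is traversed at least twice. This proves (2).

With $A=\bigcup_TA_T$, the total length is at least $\ell(A)+2|U\setminus P(A)|$. Now apply (b). □

### 2.2 Reduction

We start from the hypergraphs of Dinur et al. (2005, Section 4).

**Theorem 2.4** (Dinur et al.). *Fix $L\ge3$ and a sufficiently small rational $\eta\in(0,1/3]$, and let $\beta=1/(L-1-\eta)$. There is an integer $B$ for which the following problem is NP-hard. The input consists of*

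- *blocks $p$, each with a label set $\Lambda_p\subseteq[B]$ and a multiplicity $m_p\in[B]$, and*
- *a hypergraph $H$ on the pairs $(p,S)$ with $S\subseteq\Lambda_p$, whose hyperedges have size at most $L$ and whose degrees are at most $B$.*

*With $m=\sum_pm_p$, the vertex $(p,S)$ has weight $\frac{m_p}{m}(1-\beta)^{|S|}\beta^{|\Lambda_p\setminus S|}$. The task is to distinguish two cases.*

*Yes: There are labels $a_p\in\Lambda_p$ such that $\{(p,S):a_p\notin S\}$ meets every hyperedge.*

*No: Every vertex set that contains no hyperedge has weight less than $\eta$.*

The two cases are Lemmas 4.2 and 4.3 in the arXiv version of that paper. The bounds on degrees and multiplicities can be read off the construction as follows. Start it from the parallel repetition of 3SAT-5 (Feige, 1998), whose constraint graph is biregular with constant degrees. Each block then occurs in a constant number of constraints, and each constraint creates a constant number of hyperedges. The weight of a block is inversely proportional to the size of its layer, and the ratios between layer sizes are fixed rationals.

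The next lemma, a standard expansion argument, lets us keep the number of clients per site bounded.

**Lemma 2.5.** *Let $h=\lceil4L/\eta\rceil$. For every $n$ there are permutations $\pi_1,\dots,\pi_h$ of $[n]$ with the following property. If $s\le L$ and $Y_1,\dots,Y_s\subseteq[n]$ each have at least $\eta n/2$ elements, then there are $j\in[n]$ and $i_1,\dots,i_s\in[h]$ with $\pi_{i_r}(j)\in Y_r$ for all $r$.*

*Proof.* Choose the permutations independently and uniformly. Fix $X,Y\subseteq[n]$ with $|X|\ge n/L$ and $|Y|\ge\eta n/2$. The probability that all sets $\pi_i(X)$ avoid $Y$ is at most $(1-\eta/2)^{hn/L}\le e^{-2n}$. There are at most $4^n$ pairs $(X,Y)$, so for some choice this happens for none of them. Each $Y_r$ then rules out fewer than $n/L$ values of $j$, and some value remains. □

**Parameters.** Fix $\varepsilon$, $L$ and $\eta$. They determine $D,K,\beta,B$ and $h$. Set
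$$\nu=\frac{\min\{\beta,1-\beta\}^B}{B},\qquad\Delta=\left\lceil\frac{2Bh^L}{\nu}\right\rceil,\qquad u=K\Delta .$$
Only now take $G$ from Lemma 2.2, with $g=2u$.

Let $\lambda=\ln\frac1{1-\beta}<1$. Select each facility of $G$ independently with a fixed rational probability between $\lambda/D$ and $(1+\varepsilon)\lambda/D$. By (c), each site lies on a selected cycle with probability at least $1-e^{-\lambda}=\beta$. Write this distribution as a list $A_1,\dots,A_t$ of equally likely sets, repeated so that $\beta t$ is an integer. Then
$$\frac1t\sum_{j=1}^t\ell(A_j)\le(1+\varepsilon)^2\lambda N. \tag{3}$$
For each site $v$, fix a set $J_v$ of exactly $\beta t$ indices $j$ with $v\in P(A_j)$.

**Network.** For each block $p$ and each $\omega\in[t]^B$, create $m_p$ disjoint copies of $G$. Altogether there are $N^*=mNt^B$ sites. Distances are shortest path distances, truncated at $2N^*$. All facilities are free.

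A site $v$ in a copy for $(p,\omega)$ has *type* $(p,S)$, where
$$S=\{a\in\Lambda_p:\omega_a\notin J_v\}.$$
Let $Q(q)$ be the set of sites of type $q$. For uniformly random $\omega$, the events $\omega_a\in J_v$ are independent and have probability $\beta$. Hence $|Q(q)|/N^*$ is exactly the weight of the vertex $q$ of $H$.

**Groups.** Let $n=BNt^B$, so that $\nu n\le|Q(q)|\le n$. For each $q$, fix a map $\psi_q:[n]\to Q(q)$ whose fibers differ in size by at most one. Every fiber has between $n/(2|Q(q)|)$ and $2/\nu$ elements. Take the permutations from Lemma 2.5.

For each hyperedge $\{q_1,\dots,q_s\}$, each $j\in[n]$ and each $(i_1,\dots,i_s)\in[h]^s$, create one group. It consists of $s$ new clients of demand one, placed at the sites
$$\psi_{q_1}(\pi_{i_1}(j)),\ \dots,\ \psi_{q_s}(\pi_{i_s}(j)).$$
Each site receives at most $B\cdot h^L\cdot2/\nu\le\Delta$ clients. The graph $G$, the list and the permutations do not depend on $H$, so the reduction is deterministic and runs in polynomial time.

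### 2.3 Analysis

**Lemma 2.6.** *In the Yes case, $\mathrm{OPT}_K\le(1+\varepsilon)^2\lambda N^*$. This bound is met by a solution with the single-tour property.*

*Proof.* In each copy for $(p,\omega)$, run one tour along $Z_w$ for every $w\in A_j$, where $j=\omega_{a_p}$. The cost bound follows from (3).

Every group has a client at a site $v$ of some type $(p,S)$ with $a_p\notin S$. For this site $\omega_{a_p}\in J_v$, so one of our tours visits it. Choose this client and assign it to that tour. A tour visits at most $K$ sites, and hence serves at most $K\Delta=u$ clients. □

**Lemma 2.7.** *In the No case, $\mathrm{OPT}_\times\ge(1+\ln2-\varepsilon-4\eta)N^*$.*

*Proof.* Consider a solution with cross-docking, and let $U$ be the set of sites holding a chosen client. Call a vertex $q$ of $H$ *neglected* if $|Q(q)\setminus U|\ge\eta|Q(q)|$. In that case, $\psi_q^{-1}(Q(q)\setminus U)$ has at least $\eta n/2$ elements.

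If all vertices of a hyperedge were neglected, Lemma 2.5 would give a group with no client in $U$, which is impossible. So the neglected vertices have weight less than $\eta$. Consequently, at most $2\eta N^*$ sites lie outside $U$.

We may assume that the solution costs less than $2N^*$. Every tour then corresponds to a closed walk of the same length in one copy of $G$.

Keep the tours, their bases and the chosen clients fixed. The amounts loaded and delivered form a flow in a network with a node for each tour. This node has an incoming arc of capacity $u$ from the base and outgoing arcs to the clients visited. Since capacities and demands are integral, we may take the flow to be integral. Each tour now delivers to at most $u$ clients. Mark their sites, except for the site of the base.

The clients at a site of $U$ together have positive net inflow. Some tour based elsewhere must therefore deliver there, so every site of $U$ is marked. Summing Lemma 2.3 over all copies proves the claim. □

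As $\eta\to0$, we have $\lambda\to\ln\frac{L-1}{L-2}$, while $K$ depends only on $\varepsilon$. Rescaling $\varepsilon$ gives our main result.

**Theorem 2.8.** *For every $\varepsilon>0$ there is a $K$ such that, for every $L\ge3$, there is an integer $u$ for which the following is NP-hard. Given a number $\Theta$ and a G-MDCVR instance with groups of size at most $L$, unit demands, capacity $u$ and integer distances, distinguish*
$$\mathrm{OPT}_K\le\Theta\qquad\text{from}\qquad\mathrm{OPT}_\times\ge(1-\varepsilon)\alpha_L\Theta .$$
*In particular, unless $P=NP$, neither G-MDCVR nor G-CLR can be approximated within a constant smaller than $\alpha_L$. This holds with or without cross-docking, and also if the single-tour property is required.*

For $a\ge1$ we have $1/\ln(1+1/a)\ge\sqrt{a(a+1)}\ge a+0.4$. Hence $\alpha_L\ge(1+\ln2)(L-1.6)$, which gives the estimates stated in the introduction.

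## 3 Approximation Algorithm for Group Location Routing

We now show that the cost of the additional trips caused by the capacity need not be multiplied by $L$. Throughout this section $L\ge2$, and demands and opening costs are arbitrary.

### 3.1 LP relaxation

Let $\tilde c=\frac2uc$. We use nonnegative variables $x_e$ for edges, $y_w$ for facilities and $z_{vw}$ for assignments. Write $z_v=\sum_wz_{vw}$ and $y(S)=\sum_{w\in S\cap\mathscr F}y_w$. The program (P) minimizes $c(x)+\phi(y)$ subject to

$$\sum_{v\in\mathscr C_i}z_v=1\quad\forall i,\qquad z_{vw}\le y_w\quad\forall v,w, \tag{4}$$
$$x(\delta(S))+2y(S)\ge2z_v\quad\forall S\subseteq V,\ v\in S\cap\mathscr C, \tag{5}$$
$$\sum_{v,w}d_v\tilde c_{vw}z_{vw}\le c(x). \tag{6}$$

It can be solved in polynomial time, since (5) is separated by minimum cut computations.

**Lemma 3.1.** *The value of (P) is at most $\mathrm{OPT}_\times$.*

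*Proof.* Given a solution, let $x$ count edge traversals and let $y$ indicate the open facilities. Let $z$ assign each chosen client to its nearest open facility. Then (4) holds.

If $S$ contains a chosen client and no open facility, some tour brings goods into $S$ and crosses its boundary at least twice. This gives (5). A tour $T$ displaces at most $u$ units, each by at most $c(T)/2$. Every unit of demand originates at an open facility, so the triangle inequality gives (6). □

For $R\subseteq\mathscr C$, let $M(R)$ be a minimum spanning tree on $R\cup\{r\}$. Here $r$ is a new root with $c_{rv}=\min_w(c_{vw}+\phi_w/2)$. The next bound is a fractional version of Lemma 4 of Zhao et al. (2025). We prove it with moats as in Goemans and Williamson (1995).

**Lemma 3.2.** *Let $x,y\ge0$ and $\tau>0$. If $x(\delta(S))+2y(S)\ge2\tau$ for all $S\subseteq V$ meeting $R$, then $2c(M(R))\le(2c(x)+\phi(y))/\tau$.*

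*Proof.* For $t\geq 0$, consider the edges of cost at most $t$ on $R\cup\{r\}$. Let $\mathcal X_t$ be the set of components that do not contain $r$. By Kruskal's algorithm, $c(M(R))=\int_0^\infty|\mathcal X_t|\,dt$.

For $a\in V$, let $a'$ be a nearest point of $R$, with $a'=a$ for $a\in R$, and let $\rho_a=c_{aa'}$. For $X\in\mathcal X_t$, put $S_X=\{a\in V:a'\in X,\ 2\rho_a\le t\}$. These sets are disjoint and meet $R$, so
$$2\tau|\mathcal X_t|\le\sum_{X\in\mathcal X_t}\big(x(\delta(S_X))+2y(S_X)\big).$$
We integrate over $t$. A facility $w$ lies in some $S_X$ only if $2\rho_w\le t<c_{rw'}\le\rho_w+\phi_w/2$. It therefore contributes at most $\phi_wy_w$.

For an edge $e=\{a,b\}$, let $t_e=\rho_a+\rho_b+c_e$. This is at least each of $2\rho_a$, $2\rho_b$ and $c_{a'b'}$, so $e$ lies in none of the cuts once $t\ge t_e$. Before that, the endpoint $a$ accounts for at most one cut, and only if $t\ge2\rho_a$. The same holds for $b$. Thus $e$ contributes at most $\big((t_e-2\rho_a)+(t_e-2\rho_b)\big)x_e=2c_ex_e$. □

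### 3.2 Algorithm

We use two known subroutines.

**Fact 3.3** (Harks et al., 2013, Section 2). *A rooted tree with vertex demands of at most $u$ can be divided in polynomial time into edge-disjoint subtrees, with each demand assigned to a subtree containing its vertex. Each subtree receives at most $u$. Each receives at least $u/2$, except possibly one that contains the root.*

*Consequently, suppose a forest $M$ connects clients $R$, with arbitrary demands, to open facilities $F$. Then $R$ can be served in polynomial time by tours of total length at most $2c(M)+2\sum_{v\in R}d_v\tilde c(v,F)$. Demands of at most $u$ are not split.*

**Fact 3.4** (Jain et al., 2003). *For metric uncapacitated facility location with weighted clients, a polynomial-time greedy algorithm finds a solution of cost at most $\Phi+2C$ whenever there is a fractional solution with opening cost $\Phi$ and connection cost $C$.*

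Harks et al. choose the client with the largest value $z_v$ in each group. We instead filter in the sense of Lin and Vitter (1992), using a threshold $\tau\le1/L$. Among the clients that pass, we choose the one that is cheapest to supply.

> **Algorithm 1:** Algorithm for G-CLR.
>
> **Selection phase:** Solve (P). In each group, among the clients with $z_v\ge\tau$, choose one minimizing $C_v=d_v\sum_w\tilde c_{vw}z_{vw}/z_v$. Let $R$ be the set of chosen clients.
>
> **Location phase:** Apply Fact 3.4 to $R$ with connection costs $2d_v\tilde c_{vw}$. Open the resulting set $F_1$.
>
> **Tree phase:** Compute $M(R)$. Replace each edge $\{r,v\}$ by the edge from $v$ to a facility attaining $c_{rv}$, and open that facility.
>
> **Tour phase:** Apply Fact 3.3 to this forest and all open facilities.

### 3.3 Analysis

**Lemma 3.5.** *Let $\sigma=1-(L-1)\tau$. Algorithm 1 returns a solution of cost at most*
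$$\Big(\frac2\tau+\frac4\sigma\Big)c(x)+\frac2\tau\phi(y).$$
*If $\phi\equiv0$ and all facilities are opened, $4/\sigma$ can be replaced by $2/\sigma$.*

*Proof.* Each group has a client with $z_v\ge1/L\ge\tau$. At most $L-1$ of its clients fail the threshold, so those that pass have total value at least $\sigma$. By (6), $\sum_{v\in R}C_v\le c(x)/\sigma$.

The assignments $z_{vw}/z_v$ and the openings $y/\tau$ form a fractional facility location solution for $R$. Fact 3.4 yields
$$\phi(F_1)+2\sum_{v\in R}d_v\tilde c(v,F_1)\le\frac{\phi(y)}\tau+\frac{4c(x)}\sigma .$$
If all facilities are free and open, the left side is at most $2\sum_{v\in R}C_v\le 2c(x)/\sigma$.

Twice the length of the forest, plus the opening costs of the tree phase, is at most $2c(M(R))$. By (5) and Lemma 3.2, this is at most $(2c(x)+\phi(y))/\tau$. Fact 3.3 completes the proof. □

Choose $\tau$ so that $\sigma/\tau=\sqrt{2L-2}$, or $\sigma/\tau=\sqrt{L-1}$ if $\phi\equiv0$. In both cases $\sigma\ge\tau$, which is equivalent to $\tau\le1/L$. Together with Lemma 3.1, this gives the following.

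**Theorem 3.6.** *For $L\ge2$, Algorithm 1 has approximation factor $2L+2+4\sqrt{2L-2}$ for G-CLR and $2L+4\sqrt{L-1}$ for G-MDCVR. Its solution uses no cross-docking, and the factors also hold against $\mathrm{OPT}_\times$. If all demands are at most $u$, the solution has the single-tour property.*

These factors are below $4.38L$ for $L\ge7$ and below $4L$ for $L\ge3$, respectively. For large $L$, they also improve both known factors for cross-docking.

*Remark 3.7.* For large $L$, Theorem 2.8 separates G-CLR from two of its special cases, unless $P=NP$.

- For group facility location, minimize opening plus connection cost subject to (4), and select representatives with $\tau=1/(L+1)$. Fact 3.4 gives the factor $\max\{1/\tau,2/\sigma\}=L+1$.
- With a single depot, Christofides' algorithm finds a tour through $R$ and the depot of length at most $3c(x)/(2\tau)$ (Wolsey, 1980; Goemans and Bertsimas, 1993). Tour partitioning (Altinkemer and Gavish, 1987) adds at most $2c(x)/\sigma$. This gives the factor $3L/2+O(\sqrt L)$.

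### 3.4 Integrality Gap

The relaxation G-CLR$_{\rm LP}$ of Harks et al. (2013, Section 4.1) has a variable for each directed arc and each facility. For each pair $(v,w)$ it has two flows of a common value $d_vz_{vw}$, one from $w$ to $v$ and one back. Its constraints are as follows.

- The values $z_{vw}$ of a group sum to one. For fixed $w$, they sum to at most the variable of $w$.
- The total flow on an arc is at most $u$ times the arc variable.
- On each arc, the flows of one group, each divided by its client's demand, sum to at most the arc variable.

**Theorem 3.8.** *For $L\ge2$, the supremum of the ratio between OPT and the value of G-CLR$_{\rm LP}$ lies between $2L$ and $2L+2+4\sqrt{2L-2}$.*

*Proof.* Given a solution of G-CLR$_{\rm LP}$, let $x_e$ be the sum of the two arc variables of $e$, and let $y$ be the facility variables. The first constraint implies (4). The second implies (6), since both flows of a pair travel at least $c_{vw}$. The third gives $x(\delta(S))\ge2\sum_{w\notin S}z_{vw}$ for $v\in S$, and hence (5). The upper bound now follows from Lemma 3.5.

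For the lower bound, take $m\geq L$ paths that are very far apart. Each has $n$ unit edges and a free facility at both ends. For every choice of $L$ inner vertices on $L$ different paths, create a group of unit-demand clients at these vertices. Let $u$ be the number of groups.

Serve each client to the extent $1/(2L)$ from each end of its path. Arc values of $1/(2L)$ along the paths are then feasible, at total cost $mn/L$.

In an integral solution, at most $L-1$ paths have an inner vertex without a chosen client. On every other path, all edges but at most one are traversed at least twice. So $\mathrm{OPT}\ge2(n-1)(m-L+1)$, and the resulting bound on the ratio tends to $2L$ as $m,n\to\infty$. □

## 4 Special Case: Short Tours

The cheap solutions in Theorem 2.8 use tours whose length is bounded independently of $L$. We show that the coefficient $1+\ln2$ can be attained against such solutions. In this section, facilities are free, demands are one, and $u$ and all distances are integers. The tours that we output may be longer than $K$.

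### 4.1 Algorithm

First serve, at no cost, every group that has a client at distance zero from a facility, and remove these groups. Let $k$ be the number of remaining groups. Each tour serving one of them has length at least two, so
$$\mathrm{OPT}_K\ge2k/u. \tag{7}$$

Identify points at distance zero, and let $\mathcal Z$ be the set of closed walks of length at most $K$ through a facility. For fixed $K$, this set has polynomial size. Consider the linear program
$$\min\Big\{\sum_{Z\in\mathcal Z}c(Z)x_Z:\ \sum_{Z\text{ meets }\mathscr C_i}x_Z\ge1\ \ \forall i,\quad x\ge0\Big\}.$$
We assume that $\mathrm{OPT}_K$ is finite. The value LP of this program is then at most $\mathrm{OPT}_K$.

We sample walks and attach the missed clients by spanning tree edges. This follows Byrka et al. (2013) and Friggstad and Mömke (2025). Let $\gamma$ be a rational number between $\ln2$ and $\ln2+1/L$.

> **Algorithm 2:** Algorithm for G-MDCVR against short tours.
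>
> **Selection phase:** Solve the linear program. From each group choose a client $v$ with $\sum_{Z\ni v}x_Z\ge1/L$. Let $R$ be the set of chosen clients.
>
> **Sampling phase:** Select each $Z$ independently with probability $\min\{1,\gamma Lx_Z\}$. Assign every client of $R$ that lies on a selected walk to one such walk.
>
> **Tree phase:** Root $M(R)$ at $r$ and keep the parent edges of the unassigned clients. Replace kept edges to $r$ by edges to nearest facilities.
>
> **Tour phase:** For each selected walk, join its assigned clients to an artificial root by edges of cost zero. Divide all resulting trees by Fact 3.3 and double the edges of each subtree. Complete a subtree containing an artificial root by a copy of the corresponding walk. Complete any other subtree without a facility by a round trip to the nearest facility.

### 4.2 Analysis

**Theorem 4.1.** *Consider G-MDCVR with unit demands, integer capacity and integer distances. For every fixed $K$, a solution of cost at most*
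$$\big((1+\ln2)L+K+1\big)\,\mathrm{OPT}_K$$
*can be computed in deterministic polynomial time. Conversely, for every $\varepsilon>0$ there is a $K$ such that, for every fixed $L\ge3$, no polynomial-time algorithm guarantees cost at most $\big((1+\ln2-\varepsilon)L-3\big)\mathrm{OPT}_K$, unless $P=NP$.*

*Proof.* Apply Lemma 3.2 with $y\equiv1$ and $\tau=1/L$ to the sum of the walks weighted by $x_Z$. A set that meets $R$ and contains no facility is crossed at least twice by walks of total weight at least $1/L$. Hence $c(M(R))\le L\cdot\mathrm{LP}$.

The selected walks have expected length at most $\gamma L\cdot\mathrm{LP}$. A client of $R$ remains unassigned with probability at most $e^{-\gamma}\le1/2$. So the selected walks and the doubled parent edges have expected total length at most
$$(\gamma+1)L\cdot\mathrm{LP}\le\big((1+\ln2)L+1\big)\mathrm{OPT}_K .$$
This expectation can be evaluated after fixing any of the random choices. The method of conditional expectations thus finds a selection that meets the bound.

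Every tree in the tour phase is rooted at a facility or at an artificial root. Its exceptional subtree contains that root, and so has already been paid for. There are at most $2k/u$ other subtrees in total. Completing one costs at most $K$, because each walk has length at most $K$ and each client of $R$ is within $K/2$ of a facility. By (7), these completions cost at most $K\cdot\mathrm{OPT}_K$.

The converse follows from Theorem 2.8 and $\alpha_L\ge(1+\ln 2)(L-1.6)$. □

## 5 Summary & Outlook

Unless $P=NP$, the best approximation factor for G-CLR and G-MDCVR with $L\ge3$ lies between $(1+\ln2)L-3$ and $2L+O(\sqrt L)$, with or without cross-docking. Each of the two coefficients is exact in a narrower sense. The coefficient $2$ is exact for the relaxation of Harks et al. The coefficient $1+\ln2$ is exact against short tours in the setting of Section 4.

We have not determined the coefficient for general instances. Extending Algorithm 2 would require both finding long tours and preventing them from being overloaded by the clients attached to them. It is also open whether the additive term $O(\sqrt L)$ can be made constant. Finally, our reduction needs $L\ge3$ and gives no new bound for location routing without groups.
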